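# Encoding inductive invariance in polynomial size: succinct barrier certificates from $n$ Lie derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A barrier certificate proves safety of a differential dynamical system by describing an inductive invariant that contains the initial states and misses the unsafe ones. Wang, Chen, Xue, Zhan and Katoen gave a barrier-certificate condition that is equivalent to inductive invariance, but it can require exponentially many Lie derivatives. We present an equivalent condition of *polynomial size*. It applies to a polynomial vector field on $\mathbb R^n$ and a polynomial template, both with rational coefficients, and to all real values of the template parameters. It uses Lie derivatives of order at most $n$ and is computable in polynomial time. Apart from one scalar unknown it is purely universal: it says that a system of quadratic equations has no real solution. We assume no compactness, regularity or robustness, and the result extends to semi-algebraic invariants and domains. It follows that checking invariance is $\forall\mathbb R$-complete and that template-based synthesis is $\exists\forall\mathbb R$-complete. We also obtain bilinear matrix inequalities, in general large, whose solutions yield exactly the valid parameters.

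**Keywords:** Barrier certificates, Inductive invariants, Lie derivatives, Bilinear matrix inequalities, Theory of the reals

## 1. Introduction

Safety proofs for hybrid systems must account for differential equations whose solutions are rarely available in closed form. Barrier certificates [2] avoid these solutions. One looks for a function $B$ that is non-positive on the initial states and positive on the unsafe states, and whose sub-level set $\{B\le 0\}$ no trajectory can leave. The first two requirements are short universal statements about real numbers. The third, *inductive invariance*, has to be translated into such a statement before a constraint solver can treat it. The known short translations are conservative, and the known exact ones are long.

Wang et al. [1], building on Liu, Zhan and Zhao [3], gave an exact translation for a polynomial system $\dot x=f(x)$. Their inductive-invariance theorem rests on the consecution constraint

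$$\forall x\in\mathbb R^n:\quad\bigwedge_{i=1}^{N_{B,f}}\Big(\bigwedge_{j=0}^{i-1}\mathcal L_f^jB(x)=0\ \Longrightarrow\ \mathcal L_f^iB(x)\le0\Big),\tag{1}$$

where $N_{B,f}$ is the index at which the ideals generated by the Lie derivatives $\mathcal L_f^jB$ stabilize. The bound on this index quoted in [1] is Ackermannian. A doubly exponential bound is known [7], and multiplicity estimates [8, 9] allow (1) to be cut off at a singly exponential order. Exponential order is unavoidable, even for quadratic $f$ and sextic $B$ (Example 2). The complete methods of [4, 5, 6] inspect the same sequence of Lie derivatives and share this growth. Nagumo's tangency criterion [10] is short, but it needs a quantifier alternation and a closed set.

This leaves the question of *whether inductive invariance is equivalent to a universal condition of polynomial size*. We show that it is. Instead of evaluating many Lie derivatives at one point, we evaluate the first $n$ of them at a few complex points close to it.

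Our contributions, for polynomial data with rational coefficients, are as follows.

- We present the *succinct barrier-certificate condition*. It accepts exactly the certificates of [1]. Its consecution constraint is universal apart from one scalar unknown, uses Lie derivatives of order at most $n$, and can be written down in polynomial time (Theorem 6).
- We extend this to semi-algebraic invariants and domains (Theorem 7).
- We encode the condition as bilinear matrix inequalities (BMIs) that are both necessary and sufficient (Theorem 8). In [1], necessity and sufficiency hold for two different encodings.
- We prove that checking invariance is $\forall\mathbb R$-complete and that synthesis from a template is $\exists\forall\mathbb R$-complete (Theorem 9).

The results are theoretical. The condition contains very large constants, produced by repeated squaring, and we claim no practical speed-up.

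*Paper structure.* Section 2 illustrates the idea and Section 3 collects the tools. Section 4 shows how $n$ Lie derivatives determine orders of vanishing. Section 5 presents the condition and its BMI encoding, and Section 6 settles the complexity. Sections 7 and 8 discuss related work and conclude.

## 2. A bird's-eye view

**Example 1.** Let $\dot x=1$ on $\mathbb R$ and $N\ge2$. Consider $B^+=x^N$ and $B^-=-x^{N+1}$. The set $\{B^+\le0\}$ is not an invariant, whereas $\{B^-\le0\}$ is. Both polynomials vanish only at $0$, where their first $N-1$ Lie derivatives vanish too. We tell them apart with first-order derivatives.

**1) Guess an exit.** A trajectory leaves $\{B\le 0\}$ at $y$ when $B$ equals $ct^N+O(t^{N+1})$ along it, with $c>0$. Here we guess $y=0$ and $c=1$.

**2) Rescale.** Put $t=\epsilon u_0$ and $x=\epsilon u_1$. We require $B-t^N$ to equal $\epsilon^{N+1}w_0$ and its time derivative to equal $\epsilon^Nw_1$, with $u$ and $w$ bounded as $\epsilon\to0$. The equations are

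$$\begin{aligned}B^+:&\quad u_1^N-u_0^N=\epsilon w_0,&&N(u_1^{N-1}-u_0^{N-1})=\epsilon w_1,\\ B^-:&\quad-\epsilon u_1^{N+1}-u_0^N=\epsilon w_0,&&-(N+1)\epsilon u_1^N-Nu_0^{N-1}=\epsilon w_1.\end{aligned}$$

**3) Count dimensions.** For $B^+$ we may prescribe any $u_0\neq0$ and any $w_0$. The first equation has a solution $u_1=u_0+O(\epsilon)$, and $w_1$ stays bounded. So the limits of $(u_0,u_1,w_0)$ fill a *surface*. For $B^-$ the second equation forces $u_0^{N-1}=O(\epsilon)$, so the limits lie on the *curve* $u_0=0$, $w_0=-u_1^{N+1}$.

**4) Probe.** After a suitable projection to the plane, the surface contains a translate of any finite set of points. A curve from a family with few parameters cannot contain a translate of a large generic set. We therefore fix such a set of *probes* and ask whether the equations can hit all of them. This is a system of polynomial equations, and invariance means that $\epsilon$ cannot tend to $0$ along its bounded solutions.

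## 3. Mathematical foundations

**Safety verification problem.** For a polynomial vector field $f$ on $\mathbb R^n$, let $\zeta_y$ be the maximal solution of $\dot x=f(x)$ with $\zeta_y(0)=y$. It is analytic. Put $\mathcal L_fB=\langle\nabla_x B,f\rangle$, so that $\mathcal L_f^jB(y)$ is the $j$-th derivative of $B(\zeta_y(t))$ at $0$. A set $\Psi$ is an *invariant* if $\zeta_y(t)\in\Psi$ whenever $y\in\Psi$, $t\ge0$ and $\zeta_y(t)$ is defined.

A *problem* consists of $f$, an initial set $\mathcal X_0=\{\mathcal I\le0\}$, an unsafe set $\mathcal X_u=\{\mathcal U\le0\}$ and a template

$$B(a,x)=B_0(x)+a_1B_1(x)+\dots+a_mB_m(x).$$

The polynomials $f_i,\mathcal I,\mathcal U,B_i\in\mathbb Q[x]$ are given by division-free arithmetic circuits. This covers dense and sparse representations. The case $m=0$ is that of a single candidate. The parameter $a$ ranges over all of $\mathbb R^m$, and we write $\Psi_a=\{x\mid B(a,x)\le0\}$.

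Let $\ell\ge n+m+2$ bound the bit-length of the problem. All input degrees are then at most $2^\ell$. A quantity is *singly exponential* if it is at most $2^{\ell^{O(1)}}$, with an absolute implied constant.

**Definition 1 (Invariant barrier certificate [1]).** $B(a,\cdot)$ is an *invariant barrier certificate*, and $a$ is *valid*, if $B(a,\cdot)$ is non-positive on $\mathcal X_0$, positive on $\mathcal X_u$, and satisfies (1).

**Theorem 1 (Inductive invariance [1]).** *A parameter $a$ is valid if and only if $\Psi_a$ is an invariant that contains $\mathcal X_0$ and is disjoint from $\mathcal X_u$.*

The following variant of a standard construction [11, Example 1] shows that (1) cannot be truncated at a subexponential order.

**Example 2.** Let $\dot x_1=1$ and $\dot x_i=(2^i-1)x_{i-1}^2$ for $2\le i\le n$, and let

$$B=x_n^2+\sum_{i=2}^n(x_i-x_1x_{i-1}^2)^2.$$

Then $\{B\le0\}=\{0\}$. The trajectory from $0$ is $x_i=t^{2^i-1}$, along which $B=t^{2^{n+1}-2}$. So $\{0\}$ is not an invariant, yet every conjunct of (1) with $i<2^{n+1}-2$ holds.

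**Tools.** Besides textbook commutative algebra we use four results.

**Theorem 2 (Multiplicity estimate [9], refining [8]).** *Let $f$ and a polynomial $P$ have degree at most $d$, and let $f(y)\ne0$. Then $P(\zeta_y(t))$ is identically zero or vanishes at $0$ to order at most $2^{n+1}(nd)^n$.*

For the polynomials of a problem, a finite order is thus smaller than $\bar N:=2^{3n\ell}$. This also holds if $f(y)=0$, since $\zeta_y$ is then constant.

**Theorem 3 (Quantifier elimination [12, Chapter 14]).** *Consider a formula over the reals with at most three quantifier blocks and $\ell^{O(1)}$ variables. Suppose that the number and degrees of its polynomials are singly exponential. Then it is equivalent to a quantifier-free formula with polynomials of singly exponential degree. If the input coefficients are integers of singly exponential bit-size, so are the output coefficients.*

Note that a boundary point of a set defined by a quantifier-free formula is a zero of some non-zero polynomial of that formula.

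**Theorem 4 (Openness [13, (3.10)]).** *Let $X$ be an irreducible complex affine variety of dimension $d$, and let $\varphi:X\to\mathbb C^d$ be a morphism. If $p\in X$ is isolated in its fibre, then $\varphi$ maps every Euclidean neighbourhood of $p$ onto a neighbourhood of $\varphi(p)$.*

**Theorem 5 (Effective real Nullstellensatz [14]).** *Real polynomials $q_1,\dots,q_s$ have no common real zero if and only if $-1+\sum_iv_iq_i$ is a sum of squares (SOS) for some polynomials $v_i$. The degrees of the $v_i$ can be bounded by a computable function of $s$, the number of variables and the degrees of the $q_i$.*

**Complexity classes.** The classes $\exists\mathbb R$, $\forall\mathbb R$ and $\exists\forall\mathbb R$ consist of the decision problems that reduce in polynomial time to the truth of real sentences with the indicated quantifier prefix [15].

We use the standard *quadratic normal form*: a quantifier-free formula can be rewritten in polynomial time as the projection of a system of equations of degree at most two. To obtain it, introduce a variable for each gate, and express the sign $\sigma$ of a value $\theta$ by $\sigma^3=\sigma$, $\theta=\sigma\rho^2$, $\rho\rho'=1$. Then arithmetize the connectives and split the cubic terms with further variables.

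## 4. Orders of vanishing via $n$ Lie derivatives

For $0\le N\le\bar N$ and real $a,y,c$, we want to certify the expansion

$$B(a,\zeta_y(t))=ct^N+O(t^{N+1}).\tag{2}$$

Define

$$g_j(t,x)=\mathcal L_f^jB(a,x)-c\,\frac{d^j}{dt^j}t^N\qquad(j\ge0).$$

Then $g_{j+1}=\partial_tg_j+\mathcal L_fg_j$, and (2) says that $g_j(0,y)=0$ for $0\le j\le N$.

**Definition 2 (Probe equations).** Let $r=m+2n+4$, and let $\Xi=(\xi^1,\dots,\xi^r)$ be a list of *probes* in $\mathbb R^{n+1}$. For $A\in\{0,1\}^{(n+1)\times n}$, $b\in\mathbb R^{n+1}$, $\epsilon>0$ and $u^k,w^k\in\mathbb C^{n+1}$, the *probe equations* are

$$\begin{aligned}\epsilon^j\,g_j\big((0,y)+\epsilon u^k\big)&=\epsilon^{N+1}w_j^k&&(0\le j\le n,\ 1\le k\le r),\\ u^k-A\,(w_0^k,\dots,w_{n-1}^k)^{\mathsf T}&=\xi^k+b&&(1\le k\le r).\end{aligned}\tag{3}$$

Both directions of the argument use the same objects. For indeterminates $\epsilon$ and $u=(u_0,\dots,u_n)$, put

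$$W_j=\epsilon^{\,j-N-1}g_j\big((0,y)+\epsilon u\big),\qquad D=\frac{\partial}{\partial u_0}+\sum_{i=1}^nf_i\big(y+\epsilon(u_1,\dots,u_n)\big)\frac{\partial}{\partial u_i}.\tag{4}$$

We have $D\epsilon=0$, and the chain rule gives $DW_j=W_{j+1}$ for all $j\ge0$.

### 4.1. A correct expansion hits all probes

**Lemma 1 (Completeness of probing).** *Suppose that (2) holds, and let $\Xi$ be arbitrary. Then there are $A$ and $b$ such that (3) has a solution $(u^k,w^k)_{k\le r}$ for every sufficiently small $\epsilon>0$, and these solutions can be chosen in a fixed bounded set.*

*Proof.* *Step 1: a limit variety.* Let

$$S=\mathbb C[\epsilon,u,W_0,W_1,\dots]\subseteq\mathbb C[\epsilon^{\pm1},u].$$

Since $W_j\in\mathbb C[\epsilon,u]$ for $j>N$, this is a finitely generated domain. It has dimension $n+2$, and $DS\subseteq S$. The substitution $u=0$ sends $W_j$ to $\epsilon^{j-N-1}g_j(0,y)$, which by (2) is zero for $j\le N$. It thus maps $S$ into $\mathbb C[\epsilon]$, so $\epsilon$ is not a unit of $S$.

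Let $\mathfrak p$ be a minimal prime over $\epsilon S$. By Krull's principal ideal theorem, the fraction field $K$ of $S/\mathfrak p$ has transcendence degree $n+1$ over $\mathbb C$.

We have $D\mathfrak p\subseteq\mathfrak p$. Indeed, for $\theta\in\mathfrak p$ minimality gives $s\notin\mathfrak p$ and $\nu\ge1$ with $s\theta^\nu\in\epsilon S$. Then $D^\nu(s\theta^\nu)$ lies in $\epsilon S$ and is congruent to $\nu!\,s\,(D\theta)^\nu$ modulo $\theta$. Hence $D\theta\in\mathfrak p$. So $D$ induces a derivation of $K$. We denote images in $K$ by bars.

*Step 2: $n$ derivatives suffice.* Let $K_j$ be the field of elements of $K$ that are algebraic over $\mathbb C(\bar u,\bar W_0,\dots,\bar W_{j-1})$. We have $D\bar u=(1,f(y))\in\mathbb C^{n+1}$. In particular $\bar u_0\notin\mathbb C$, so $K_0$ has transcendence degree at least $1$. Every strict inclusion in $K_0\subseteq K_1\subseteq\cdots$ raises the transcendence degree. Hence $K_j=K_{j+1}$ for some $j\le n$.

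For this $j$, the derivation maps $\bar u,\bar W_0,\dots,\bar W_{j-1}$ into $K_j$. Differentiating minimal polynomials shows that $DK_j\subseteq K_j$. Thus $K_j$ contains every $\bar W_i$, and $K_n=K$.

Choose $J\subseteq\{0,\dots,n\}$ such that $(\bar u_i)_{i\in J}$ is a transcendence basis of $K_0$. Complete it to a transcendence basis of $K$ by elements $\bar W_{j(i)}$ with $j(i)<n$, one for each $i\notin J$. Let $A$ have its ones at the positions $(i,j(i))$, and put

$$h=u-A\,(W_0,\dots,W_{n-1})^{\mathsf T}.$$

Every $\bar u_i$ is algebraic over $\mathbb C(\bar h)$, and hence so is every $\bar W_{j(i)}$. So $\bar h$ is a transcendence basis of $K$.

*Step 3: lifting.* Let $X$ be the affine variety with coordinate ring $S$, and let $X_0\subset X$ be the zero set of $\epsilon$. It has dimension $n+1$, and $h:X_0\to\mathbb C^{n+1}$ is dominant by Step 2. So there is a polynomial $Q\ne0$ such that the fibres over $\{Q\ne0\}$ are finite and non-empty. Choose a real $b$ with $\prod_kQ(\xi^k+b)\ne0$, and points $p_k\in X_0$ with $h(p_k)=\xi^k+b$.

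Each $p_k$ is isolated in its fibre under $(\epsilon,h):X\to\mathbb C^{n+2}$. By Theorem 4, for all small $\epsilon>0$ a fixed bounded neighbourhood of $p_k$ contains a preimage of $(\epsilon,\xi^k+b)$. The values of $u$ and $W_0,\dots,W_n$ at that point are the required $u^k$ and $w^k$. ∎

### 4.2. A wrong expansion misses generic probes

**Definition 3 (Faithful probes).** The list $\Xi$ is *faithful* if the following holds for all $0\le N\le\bar N$ and all $A$. Whenever a sequence of solutions $(a,y,c,b,(u^k,w^k)_k,\epsilon)$ of (3) converges, with $\epsilon\to0$, the limit of $(a,y,c)$ satisfies (2).

**Lemma 2 (Soundness of probing).** *If the $r(n+1)$ coordinates of $\Xi$ are algebraically independent over $\mathbb Q$, then $\Xi$ is faithful.*

*Proof.* Fix $N$, $A$ and a sequence as in Definition 3.

*Step 1: a valuation.* Regard $a,y,c,b,\epsilon,u^1,\dots,u^r$ as indeterminates, and put

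$$F_0=\mathbb Q(a,y,c,b,\epsilon),\qquad F_k=F_0(u^k),\qquad F=F_0(u^1,\dots,u^r).$$

The field $F_0$ has transcendence degree $m+2n+3=r-1$. Define $W_j^k$ and the derivation $D_k$ of $F$ by (4) with $u=u^k$. Then $D_k$ vanishes on $F_0$ and preserves $F_k$. Let $R\subset F$ be the $\mathbb Q$-algebra generated by all the indeterminates and by the $W_j^k$ with $j\le n$. Put

$$H^k=u^k-A\,(W_0^k,\dots,W_{n-1}^k)^{\mathsf T}-b.$$

The components of $H^k$ and of $D_kH^k$ lie in $R\cap F_k$. This is where the derivative of order $n$ is needed.

Evaluation at a solution of (3) is a homomorphism $R\to\mathbb C$ with $W_j^k\mapsto w_j^k$. Along the sequence these homomorphisms converge on the generators. They therefore converge to a homomorphism $\pi:R\to\mathbb C$, with $\pi(\epsilon)=0$ and $\pi(H^k)=\xi^k$.

Choose a prime $\mathfrak p\subseteq\ker\pi$ that is minimal over $\epsilon R$. It has height one. The normalization $R'$ of $R$ is a finitely generated $\mathbb Q$-algebra. Its localization $\mathcal O$ at a prime above $\mathfrak p$ is a discrete valuation ring of $F$. Write $\operatorname{val}$ for the valuation and $\mathfrak m$ for the maximal ideal. Then $\mathfrak m\cap R=\mathfrak p$ and $\operatorname{val}\epsilon>0$.

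*Step 2: a good probe.* For $0\le k\le r$, let $\mathcal O_k=\mathcal O\cap F_k$, and let $\kappa_k\subseteq\mathcal O/\mathfrak m$ be its residue field. An algebraic relation can be divided by a coefficient of least value and then reduced modulo $\mathfrak m$. Hence

$$\operatorname{trdeg}(\kappa_0/\mathbb Q)\le r-1,\qquad\operatorname{trdeg}(\kappa_k/\kappa_0)\le n+1.$$

The components of the residues $\bar H^1,\dots,\bar H^r$ are algebraically independent over $\mathbb Q$, because $\pi$ would turn a relation among them into one for $\Xi$. If each tuple $\bar H^k$ were algebraically dependent over $\kappa_0$, we would get $r(n+1)\le(r-1)+rn$, which is false. So we can fix $k\geq 1$ such that $\bar H^k$ is algebraically independent over $\kappa_0$. Then $\kappa_k$ is algebraic over $\kappa_0(\bar H^k)$.

*Step 3: $D_k$ preserves $\mathcal O_k$.* If $\theta_1,\dots,\theta_s$ generate $R'$, the product and quotient rules give $D_k\mathcal O\subseteq\sum_i\mathcal O\,D_k\theta_i$. So $\operatorname{val}(D_k\theta)$ attains a minimum over $\theta\in\mathcal O_k$, say at $\theta^*$. Suppose that this minimum is negative, and put $\Delta=(D_k\theta^*)^{-1}D_k$. This derivation of $F_k$ satisfies

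$$\Delta\mathcal O_k\subseteq\mathcal O_k,\qquad\Delta F_0=0,\qquad\Delta H^k\in\mathfrak m^{\times(n+1)},\qquad\Delta\theta^*=1.$$

For $0\ne\theta\in\mathfrak m\cap F_k$, the element $\omega=\theta^{\operatorname{val}\epsilon}/\epsilon^{\operatorname{val}\theta}$ is a unit of $\mathcal O_k$. Therefore

$$(\operatorname{val}\epsilon)\,\Delta\theta/\theta=\Delta\omega/\omega\in\mathcal O_k,$$

and $\Delta\theta\in\mathfrak m$. So $\Delta$ induces a derivation of $\kappa_k$ that vanishes on $\kappa_0(\bar H^k)$. Since $\kappa_k$ is algebraic over this field and has characteristic zero, the induced derivation is zero. This contradicts $\Delta\theta^*=1$.

*Step 4: conclusion.* By Step 3, $W_j^k=D_k^jW_0^k$ lies in $\mathcal O$ for *every* $j$. For $j\le N$ we obtain

$$g_j\big((0,y)+\epsilon u^k\big)=\epsilon^{N+1-j}W_j^k\in\mathfrak m\cap R\subseteq\ker\pi.$$

Applying $\pi$ shows that $g_j(0,y)=0$ at the limit of $(a,y,c)$ for all $j\le N$. This is (2). ∎

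### 4.3. Explicit probes

Algebraically independent numbers can be replaced by rapidly growing integers, following Koiran [16].

**Lemma 3 (Explicit probes).** *There is a fixed polynomial $e_0=e_0(\ell)$ such that the list $\Xi$ with coordinates $2^{2^{ie_0}}$, $1\le i\le r(n+1)$, is faithful.*

*Proof.* After clearing denominators, the input polynomials have singly exponential degree and bit-size. Each Lie differentiation adds at most a singly exponential amount to both. So the same bounds hold for $g_j$ whenever $j,N\le\bar N$.

Fix $N$ and $A$, and let $Z$ be the set of lists $\Xi$ for which the requirement of Definition 3 fails. Write $\omega$ for $(a,y,c,b,(u^k,w^k)_k)$. Then $\Xi\in Z$ if and only if there is an $\omega$ with the following two properties:

- $g_j(0,y)\ne0$ for some $j\le N$;
- for all $\eta>0$ there is a solution $(\omega',\epsilon)$ of (3) with $0<\epsilon<\eta$ and $\|\omega'-\omega\|^2<\eta$.

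Split complex variables into real and imaginary parts. Theorem 3 then describes $Z$ by integer polynomials of singly exponential degree and bit-size. Choose $e_0$, uniformly in $N$ and $A$, so that their degrees are below $2^{e_0}$ and their coefficients are below $\Theta=2^{2^{e_0}}$ in absolute value.

By Lemma 2, $Z$ has empty interior. So each point of $Z$ is a zero of a non-zero polynomial $Q$ from this description. The $i$-th coordinate of our list is $\Theta^{2^{(i-1)e_0}}$, so distinct monomials of $Q$ evaluate to distinct powers of $\Theta$. The term with the highest power exceeds all the others together in absolute value. Hence $Q(\Xi)\ne0$ for each such $Q$, and $\Xi\notin Z$. ∎

From now on $\Xi$ denotes this list.

## 5. Succinct barrier-certificate condition as BMIs

### 5.1. Succinct barrier-certificate condition

Let $z$ be the real vector formed by $y,c,b$, a further scalar $c'$, and the real and imaginary parts of all $u^k,w^k$. Define

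$$\mathcal P(a)=\big\{(\epsilon,z)\ \big|\ \epsilon>0,\ c>0,\ cc'=1,\ \text{and (3) holds for some }A\text{ and some }1\le N<\bar N\big\}.$$

Let $e=e(\ell)$ be the polynomial provided by Lemma 5 below.

**Definition 4 (Succinct barrier certificate).** $B(a,\cdot)$ is a *succinct barrier certificate* if, for some $C\in\mathbb R$,

1. (initial): $\forall x\in\mathcal X_0:\ B(a,x)\le0$;
2. (succinct consecution): $\forall(\epsilon,z)\in\mathcal P(a):\ \epsilon\,(C+\|z\|^2)^{2^e}\ge1$;
3. (separation): $\forall x\in\mathcal X_u:\ B(a,x)>0$.

To analyse the second constraint, fix $a$ and put

$$\mu(\rho)=\inf\Big(\{1\}\cup\{\epsilon\mid(\epsilon,z)\in\mathcal P(a),\ \|z\|^2\le\rho\}\Big).$$

**Lemma 4 (Equivalence of consecution).** *$\Psi_a$ is an invariant if and only if $\mu(\rho)>0$ for all $\rho$.*

*Proof.* Suppose that a trajectory starts in $\Psi_a$ and is outside $\Psi_a$ at a time $t_1>0$. Let $y$ be its position at the last zero of $B$ before $t_1$. The analytic function $B(a,\zeta_y(t))$ vanishes at $0$ and is positive for small $t>0$. By Theorem 2, (2) holds with $c>0$ and $1\le N<\bar N$. Lemma 1 gives points of $\mathcal P(a)$ with $z$ bounded and $\epsilon\to0$. So $\mu(\rho)=0$ for large $\rho$.

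Conversely, let $\mu(\rho)=0$. Take points of $\mathcal P(a)$ with $\|z\|^2\le\rho$ and $\epsilon\to0$. Along a subsequence, $N$ and $A$ are constant and $z$ converges. The limit has $c\ge0$ and $cc'=1$, so $c>0$. It satisfies (2), because $\Xi$ is faithful. Since $N\ge1$, the point $y$ lies in $\Psi_a$, and its trajectory leaves $\Psi_a$ at once. ∎

**Lemma 5 (Growth bound).** *There is a fixed polynomial $e=e(\ell)$ such that, for every $a\in\mathbb R^m$, succinct consecution holds for some $C$ if and only if $\mu(\rho)>0$ for all $\rho$. If $m=0$, one may take $C=2^{2^e}$.*

*Proof.* Succinct consecution bounds $\epsilon$ away from $0$ when $z$ is bounded, which gives one direction.

Assume that $\mu>0$ everywhere. By Theorem 3, the planar set

$$T=\{(\rho,\epsilon)\mid\exists z:\ (\epsilon,z)\in\mathcal P(a),\ \|z\|^2\le\rho\}$$

is described by finitely many non-zero polynomials of degree at most $d$, where $d$ is singly exponential and independent of $a$. Scale them so that all non-zero coefficients have absolute value in $[1,\Gamma]$. If $m=0$, we may take $\log\Gamma$ singly exponential, because the probes have singly exponential bit-size.

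Let $\rho\ge C_0:=(d+1)^2\Gamma+1$, and suppose that $\mu(\rho)<1$. Then $(\rho,\mu(\rho))$ is a boundary point of $T$. It is therefore a zero of one of these polynomials, say $\sum_{i\ge i_0}q_i(\rho)\epsilon^i$ with $q_{i_0}\not\equiv0$. Since $\rho\ge\Gamma+1$, the leading term of $q_{i_0}(\rho)$ exceeds the other terms together by at least $1$ in absolute value. Dividing by $\mu(\rho)^{i_0}>0$, we get

$$1\le|q_{i_0}(\rho)|\le\mu(\rho)\sum_{i>i_0}|q_i(\rho)|\le\mu(\rho)\,(d+1)^2\Gamma\rho^d\le\mu(\rho)\,\rho^{d+1}.$$

The inequality $\mu(\rho)\rho^{d+1}\ge1$ also holds if $\mu(\rho)=1$. Choose $e$ with $2^e\ge d+1$ and, for $m=0$, with $2^{2^e}\ge C_0$. For $C\ge C_0$ and $(\epsilon,z)\in\mathcal P(a)$, take $\rho=C+\|z\|^2$. Then $\epsilon\ge\mu(\rho)\ge\rho^{-2^e}$. ∎

We can now state the main result.

**Theorem 6 (Inductive invariance in polynomial size).** *From a problem as in Section 3 one can compute, in time $\ell^{O(1)}$, polynomials $q_1,\dots,q_s\in\mathbb Q[a,C,Y]$ that are affine in $(a,C)$ and have degree at most two in the auxiliary variables $Y$. They are built from Lie derivatives of order at most $n$, and they have the following properties.*

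1. *For every $a\in\mathbb R^m$, the set $\Psi_a$ is an invariant if and only if, for some $C\in\mathbb R$, the system $q_1=\dots=q_s=0$ has no real solution $Y$.*
2. *If $m=0$, the same holds with $C$ fixed to $2^{2^e}$.*

*Moreover, $B(a,\cdot)$ is a succinct barrier certificate if and only if it is an invariant barrier certificate.*

*Proof.* By Lemmas 4 and 5, invariance of $\Psi_a$ is equivalent to succinct consecution for some $C$, and for $C=2^{2^e}$ if $m=0$. With Theorem 1 this gives the last assertion. It remains to express the failure of succinct consecution by a small quadratic system.

Represent $A$ and the $O(n\ell)$ binary digits $\nu_i$ of $N$ by variables with values in $\{0,1\}$. Then

$$t^N=\prod_i\big(1-\nu_i+\nu_it^{2^i}\big)$$

is computed by a circuit of polynomial size. Repeated squaring likewise produces the probes and the power $2^e$.

Next, $g_j(t,x)/j!$ is the coefficient of $\tau^j$ in $B(a,\zeta_x(\tau))-c(t+\tau)^N$, where $\zeta_x$ is the formal power series solution. Modulo $\tau^{n+1}$, this solution is obtained from $\zeta=x$ by $n$ Picard iterations $\zeta\mapsto x+\int_0^\tau f(\zeta)$. Each gate costs $O(n^2)$ operations on truncated series. So $g_0,\dots,g_n$ have circuits of polynomial size. Complex arithmetic changes the size by a constant factor.

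The statement "$(\epsilon,z)\in\mathcal P(a)$ and $\epsilon(C+\|z\|^2)^{2^e}<1$" is thus a formula of polynomial size. Put it into quadratic normal form. The parameter $a$ occurs only in the gates that form the linear combinations $\mathcal L_f^jB_0+\sum_ia_i\mathcal L_f^jB_i$, and $C$ occurs only in the gate $C+\|z\|^2$. Hence all equations are affine in $(a,C)$. ∎

**Remark 1.** The threshold $N_{B,f}$ in (1) depends on the unknown parameter $a$. In Theorem 6 one system serves all $a$, and its construction involves no ideal-membership test.

**Generalization to semi-algebraic invariants.** Let $\Psi_a$ and a domain $\mathcal X$ be given by Boolean combinations of sign conditions on templates $B^1,\dots,B^p$ with a common parameter $a$. Let $\ell$ bound the length of the whole input. Call $\Psi_a$ an *invariant within $\mathcal X$* if every trajectory segment that starts in $\Psi_a$ and lies in $\mathcal X$ also lies in $\Psi_a$. This is the proof obligation for one mode of a hybrid system. Neither set needs to be closed.

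**Theorem 7 (Semi-algebraic invariants).** *A system as in Theorem 6, with properties 1 and 2, can also be computed in time $\ell^{O(1)}$ for invariance of $\Psi_a$ within $\mathcal X$.*

*Proof.* By Theorem 2, at every $y$ each $B^i$ has an expansion (2) with data $(N_i,c_i)$ of one of two kinds:

- $0\le N_i<\bar N$ and $c_i\ne0$;
- $N_i=\bar N$ and $c_i=0$, in which case $B^i$ vanishes identically along $\zeta_y$.

These data determine the signs of $B^i$ just after, just before and at time $0$:

$$\sigma_i^+=\operatorname{sgn}c_i,\qquad\sigma_i^-=(-1)^{N_i}\sigma_i^+,\qquad\sigma_i^0=\begin{cases}\sigma_i^+&\text{if }N_i=0,\\0&\text{otherwise.}\end{cases}$$

Call the data *exiting* if, for at least one of the pairs $(\sigma^0,\sigma^+)$ and $(\sigma^-,\sigma^0)$, the first sign vector satisfies the formula of $\mathcal X\cap\Psi_a$ and the second satisfies that of $\mathcal X\setminus\Psi_a$.

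A point with exiting data refutes invariance. Conversely, take a segment in $\mathcal X$ that starts in $\Psi_a$ and leaves it. Let $y$ be its position at the infimum of the times at which it is outside $\Psi_a$. The data at $y$ are exiting, by the first pair if $y\in\Psi_a$ and by the second otherwise.

Now redefine $\mathcal P(a)$. Take one copy of (3) for each $i$, with $y$ and $\epsilon>0$ shared and all other unknowns separate. Require exiting data, with $c_ic_i'=1$ for the first kind and $c_i'=0$ for the second.

If some point has exiting data, Lemma 1 solves every copy, within a bounded set, for all small $\epsilon$. So $\mu(\rho)=0$ for some $\rho$. If $\mu(\rho)=0$, pass to a convergent sequence with $\epsilon\to0$ along which all $N_i$, $A_i$ and signs are constant. The equations $c_ic_i'=1$ preserve the signs in the limit. Faithfulness, applied to each copy, shows that the limit point has exiting data.

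This proves Lemma 4 in the present setting. The proofs of Lemma 5 and of the size bound apply unchanged, since the new side conditions have polynomial size and do not involve $(a,C)$. ∎

### 5.2. Encoding as BMIs

We return to a single template. Let $\mathcal Q_2$ be the system of Theorem 6. With fresh variables $\alpha,\beta$, put

$$\mathcal Q_1=\{\mathcal I+\alpha^2,\ \beta^2B-1\},\qquad\mathcal Q_3=\{\mathcal U+\alpha^2,\ B+\beta^2\}.$$

**Theorem 8 (Exact BMI encoding).** *For every problem one can compute a degree $d$ with the following property. A parameter $a\in\mathbb R^m$ is valid if and only if there are $C\in\mathbb R$ and polynomials $v_{\iota,q}$ of degree at most $d$ such that*

$$-1+\sum_{q\in\mathcal Q_\iota}v_{\iota,q}\,q\quad\text{is SOS for }\iota=1,2,3.\tag{5}$$

*These constraints form a BMI system whose feasible set projects exactly onto the set of valid parameters.*

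*Proof.* The initial constraint holds if and only if $\mathcal Q_1$ has no common real zero. The same is true of separation and $\mathcal Q_3$. By Theorems 1 and 6, $a$ is therefore valid if and only if, for some $C$, none of the three systems has a real zero. Theorem 5 turns this into (5), with a degree bound independent of $(a,C)$.

Each polynomial in (5) is affine in $(a,C)$ and affine in the coefficients of the multipliers. It is SOS if and only if it has a positive semidefinite Gram matrix. Its Gram matrices are the sums of one matrix that depends linearly on the polynomial and an arbitrary Gram matrix of the zero polynomial. The latter form a linear space, so each constraint is a BMI. ∎

**Remark 2.** The weak completeness theorem of [1] needs a bounded search space and a neighbourhood of valid parameters, and its algorithm checks candidates symbolically. The encoding (5) captures every valid parameter, including isolated ones, and its exact solutions need no further check. This is a statement about the encoding. We do not claim that a local BMI solver finds a solution, and $d$ may be very large.

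## 6. Complexity of checking and synthesis

**Theorem 9 (Complexity).** *For polynomial vector fields and templates with rational coefficients:*

1. *deciding whether a given semi-algebraic set is an invariant within a given semi-algebraic domain is $\forall\mathbb R$-complete;*
2. *deciding whether a problem has a valid parameter is $\exists\forall\mathbb R$-complete.*

*Both lower bounds hold for the domain $\mathbb R^n$, a constant vector field, and the sub-level set of one polynomial of degree at most five in the state variables.*

*Proof.* For membership in statement 1, apply Theorem 7 with $m=0$ and produce $C=2^{2^e}$ by $e$ squarings. For membership in statement 2, quantify $(a,C)$ existentially and state that the systems $\mathcal Q_\iota$ have no real zero.

For hardness, let $G(p,q)$ be a sum of squares of quadratic polynomials, with $p\in\mathbb R^k$. By the quadratic normal form, deciding

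$$\exists p\ \forall q:\ G(p,q)>0\tag{6}$$

is $\exists\forall\mathbb R$-hard, and it is $\forall\mathbb R$-hard for $k=0$.

Take state variables $(x_0,x_1,\lambda,p,q)$ with $\lambda\in\mathbb R^k$. Let $\dot x_0=1$, and let all other variables be constant. The parameters are $a,h\in\mathbb R^k$ and $M\in\mathbb R^{k\times k}$. With $\alpha=x_1+\langle a,\lambda\rangle$, define

$$B=\alpha\,\big(x_0^2+G(p,q)+\|p\|^2\big)+x_1\big(\operatorname{tr}M-2\langle a,p\rangle\big)+\langle\lambda,h-2Mp\rangle.$$

This is affine in $(a,h,M)$. Put $\mathcal I=\|\lambda\|^2+(x_1+1)^2$ and $\mathcal U=\|\lambda\|^2+(x_1-1)^2$. Substituting $x_1=\alpha-\langle a,\lambda\rangle$ gives

$$B=\alpha\,\big(x_0^2+G+\|p\|^2-2\langle a,p\rangle+\operatorname{tr}M\big)+\beta,\qquad\beta=\big\langle\lambda,\ h-(\operatorname{tr}M)a+2(aa^{\mathsf T}-M)p\big\rangle.$$

Suppose that (6) holds with $p=a$. Take $M=aa^{\mathsf T}$ and $h=\|a\|^2a$. Then $\beta=0$ and

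$$B=\alpha\,\big(x_0^2+G(p,q)+\|p-a\|^2\big).\tag{7}$$

The second factor is positive everywhere, so $\{B\le0\}=\{\alpha\le0\}$. This set is an invariant, contains $\mathcal X_0$ and misses $\mathcal X_u$.

Conversely, let $\{B\le0\}$ be an invariant. Suppose that $\beta\not\equiv0$. Since $\beta$ is linear in $\lambda$, we can choose $\lambda,p,q$ with $\beta<0$, and then $x_1$ so that $\alpha>0$ is as small as we like. Then $B<0$ at $x_0=0$ and $B\to\infty$ as $x_0\to\infty$, contradicting invariance. So $\beta\equiv0$, hence $M=aa^{\mathsf T}$ and (7) holds.

If now $G(a,q)=0$ for some $q$, the trajectory starting from $x_0=0$, $p=a$, $\alpha=1$ and this $q$ has $B=t^2$. It leaves the set, which is impossible. Thus (6) holds.

For $k=0$ there are no parameters, and the same reduction proves hardness in statement 1. ∎

**Remark 3.** Feasibility of a BMI system with rational data lies in $\exists\mathbb R$. So an exact BMI encoding cannot be computed in polynomial time unless $\exists\mathbb R=\exists\forall\mathbb R$. Barring that collapse, the polynomial bound of Theorem 6 does not extend to Theorem 8.

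## 7. Related work

Barrier certificates were introduced by Prajna and Jadbabaie [2] with a convex, conservative condition. Wu et al. [21] study the completeness of SOS encodings of a convex condition on unbounded domains. The closest work to ours is that of Wang et al. [1], whose setting and notion of validity we keep.

Liu, Zhan and Zhao [3] proved that semi-algebraic invariance is decidable. Platzer and Tan [4] axiomatized it, and Ghorbal and Sogokon [5] and Panja and Platzer [6] developed more efficient procedures based on exit points. The reduction to local exits in Theorem 7 comes from this line of work. These methods recognize an exit by the first non-zero Lie derivative, so Example 2 applies to them. Simmons and Platzer [22] give a singly exponential test for a class of algebraic sets. Singly exponential time as such is not our contribution, since multiplicity estimates and quantifier elimination already provide it. To our knowledge, neither a universal characterization of polynomial size nor membership in $\forall\mathbb R$ was known, even for one polynomial inequality.

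Closest in spirit to Section 4 is Gabrielov's formula [8]. It expresses the order of vanishing along a trajectory through Euler characteristics of Milnor fibres, which are defined by low-order Lie derivatives of a deformation. We instead certify a guessed order by the solvability of equations.

Several ingredients of the proofs are classical.

- The ring $S$ in Lemma 1 is an extended Rees algebra. The stability of minimal primes under derivations is treated by Seidenberg [17]. The stabilization after $n$ steps has a linear counterpart in the lattice criterion of Gérard and Levelt [23].
- Step 3 of Lemma 2 is a special case of the principle that small derivations remain small in algebraic extensions [18].
- The use of more generic points than parameters, their replacement by rapidly growing integers, and the use of translates follow Koiran [16]. Translates go back to Lautemann [24].
- Lemma 5 is an effective Łojasiewicz inequality of a familiar kind [15, 19].
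- Passing from an exact universal condition to an exact SOS identity is standard; Clark [20] does so for control barrier functions. What Theorem 8 adds is that consecution needs one identity with polynomially many quadratic generators.

Finally, a recent preprint [25] places $\exists\forall\mathbb R$ in the counting hierarchy. We do not use it, but with Theorem 9 it puts both checking and synthesis there.

## 8. Conclusion

For polynomial systems with rational coefficients, the weakest barrier-certificate condition that ensures inductive invariance has an equivalent form of polynomial size, built from $n$ Lie derivatives. Checking a semi-algebraic invariant is therefore exactly as hard as deciding a universal real sentence, and synthesis from a template costs one more quantifier block.

Two questions remain. One is whether the probes and the growth bound can be chosen moderate enough for numerical use on interesting classes of systems. The other is how large the multipliers in (5) must be.

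## References

[1] Q. Wang, M. Chen, B. Xue, N. Zhan, J.-P. Katoen, Encoding inductive invariants as barrier certificates: synthesis via difference-of-convex programming, Inf. Comput. 289 (2022). arXiv:2209.09703.

[2] S. Prajna, A. Jadbabaie, Safety verification of hybrid systems using barrier certificates, HSCC 2004.

[3] J. Liu, N. Zhan, H. Zhao, Computing semi-algebraic invariants for polynomial dynamical systems, EMSOFT 2011.

[4] A. Platzer, Y. K. Tan, Differential equation invariance axiomatization, J. ACM 67 (2020).

[5] K. Ghorbal, A. Sogokon, Characterizing positively invariant sets: inductive and topological methods, J. Symbolic Comput. 113 (2022).

[6] P. Panja, A. Platzer, Complete semialgebraic invariance axiomatization: topological properties, arXiv:2612.13161.

[7] D. Novikov, S. Yakovenko, Trajectories of polynomial vector fields and ascending chains of polynomial ideals, Ann. Inst. Fourier 49 (1999).

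[8] A. Gabrielov, Multiplicity of a zero of an analytic function on a trajectory of a vector field, in: The Arnoldfest, AMS, 1999.

[9] G. Binyamini, Multiplicity estimates: a Morse-theoretic approach, Duke Math. J. 165 (2016). The bound used here is restated as Theorem 2 of arXiv:1407.1183.

[10] M. Nagumo, Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen, Proc. Phys.-Math. Soc. Japan 24 (1942).

[11] J. Kollár, An effective Łojasiewicz inequality for real polynomials, Period. Math. Hungar. 38 (1999).

[12] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.

[13] D. Mumford, Algebraic Geometry I: Complex Projective Varieties, Springer, 1976.

[14] H. Lombardi, D. Perrucci, M.-F. Roy, An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem, Mem. Amer. Math. Soc. 263 (2020).

[15] M. Schaefer, D. Štefankovič, Beyond the existential theory of the reals, arXiv:2210.00571.

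[16] P. Koiran, The real dimension problem is $\mathrm{NP}_{\mathbb R}$-complete, J. Complexity 15 (1999).

[17] A. Seidenberg, Differential ideals in rings of finitely generated type, Amer. J. Math. 89 (1967).

[18] M. Aschenbrenner, L. van den Dries, J. van der Hoeven, Asymptotic Differential Algebra and Model Theory of Transseries, Princeton University Press, 2017.

[19] P. Solernó, Effective Łojasiewicz inequalities in semialgebraic geometry, Appl. Algebra Engrg. Comm. Comput. 2 (1991).

[20] A. Clark, A semi-algebraic framework for verification and synthesis of control barrier functions, arXiv:2209.00081.

[21] H. Wu, S. Feng, T. Gan, J. Wang, B. Xia, N. Zhan, On completeness of SDP-based barrier certificate synthesis over unbounded domains, arXiv:2312.15416.

[22] W. Simmons, A. Platzer, Differential elimination and algebraic invariants of polynomial dynamical systems, arXiv:2301.10935.

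[23] R. Gérard, A. H. M. Levelt, Invariants mesurant l'irrégularité en un point singulier des systèmes d'équations différentielles linéaires, Ann. Inst. Fourier 23 (1973).

[24] C. Lautemann, BPP and the polynomial hierarchy, Inform. Process. Lett. 17 (1983).

[25] OpenAI, Existential–universal real sentences in the counting hierarchy, preprint, github.com/openai/math, 2026.
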